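# An Upper Bound Theorem for Softmax Regression

Claude

*Autonomous unpublished manuscript*

## Abstract

A softmax unit turns a query $x\in\mathbb R^d$ and $n$ keys, the rows of $A$, into the probability vector $f(x)=\langle\exp(Ax),\mathbf 1_n\rangle^{-1}\exp(Ax)$. Softmax regression [Deng, Li and Song 2023] asks for the output closest to a target $b$. The guarantee given there needs a good starting point, and its constants grow exponentially with the norms of $A$ and $x$.

In convex geometry, the Upper Bound Theorem says that the hull of $n$ points in $\mathbb R^d$ has $O(n^{\lfloor d/2\rfloor})$ faces, whatever their coordinates. This counts the outputs of the unit at zero temperature.

We ask how many distinguishable outputs the unit has over all queries and temperatures. Equivalently, how many starting points are needed so that every target has a good one? For fixed $d$ and Euclidean accuracy $\epsilon$, the worst-case answer is
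$$\Theta(n^{d/2}\epsilon^{-d})\ \text{ for even } d,\qquad \Theta\big(n^{(d-1)/2}\epsilon^{-d}\log\min\{n,1/\epsilon\}\big)\ \text{ for odd } d.$$
We also determine the order of the $\ell_1$ covering number, of the volume of the set of outputs, and of the number of constant-depth basins of the loss. Finally, we give an additive approximation algorithm that needs no warm start, regularizer or norm bound.

## 1 Introduction

Large language models are built from attention layers [VSP+17]. Each row of an attention matrix is a softmax of the inner products between one query and all the keys. Deng, Li and Song isolated the problem of fitting one such row.

**Definition 1.1** (Softmax Regression [DLS23]). Let $A\in\mathbb R^{n\times d}$, and let $b\ge \mathbf 0_n$ satisfy $\|b\|_1\le1$. Put $\alpha(x):=\langle\exp(Ax),\mathbf 1_n\rangle$ and $f(x):=\alpha(x)^{-1}\exp(Ax)$. The task is to minimize $L(x):=0.5\|f(x)-b\|_2^2$ over $\mathbb R^d$.

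They add a strong ridge term and apply an approximate Newton method. Their analysis requires a start whose distance to the optimum is proportional to $n^{-1.5}\exp(-30R^2)$, where $R$ bounds the norms of $A$ and of the optimum. This raises a question about the underlying problem. If $A$ is known and $b$ is not, how many starting points must be prepared, and must this number depend on $R$? We judge a starting point by its prediction, since distances between parameters change when $A$ is rescaled.

**Definition 1.2** (Covering Number). $\mathsf{Cov}_q(A,\epsilon)$ is the least size of a set $X\subset\mathbb R^d$ such that every $f(x)$ is within $\ell_q$ distance $\epsilon$ of $f(X)$.

For $q=2$, the condition says exactly that $\min_{x\in X}\|f(x)-b\|_2\le\inf_x\|f(x)-b\|_2+\epsilon$ for every $b$. A related quantity is the number of places where local search can be trapped.

**Definition 1.3** (Basin). Let $C$ be the connected component of $\{L<L(x)+\epsilon\}$ that contains $x$. If $x$ minimizes $L$ on $C$, we call $C$ a basin of depth $\epsilon$.

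The Jacobian of $f$ is $J(x)=(\mathrm{diag}(f(x))-f(x)f(x)^\top)A$. The matrix $J(x)^\top J(x)$ is the term $A^\top B_1(x)A$ of the Hessian in [DLS23], and it measures the size of the set of outputs.

**Definition 1.4** (Volume). $\mathsf{Vol}(A):=\int_{\mathbb R^d}\sqrt{\det(J(x)^\top J(x))}\,\mathrm dx$.

### 1.1 Our Result

**Theorem 1.5** (Main Result, informal version of Theorem 9.1). Fix $d\ge1$, and write $d=2m+\chi$ with $\chi\in\{0,1\}$. In the worst case over all $A\in\mathbb R^{n\times d}$ and all targets,

- $\mathsf{Cov}_2(A,\epsilon)=\Theta(n^m\epsilon^{-d}(\log\min\{n,1/\epsilon\})^\chi)$;
- $\mathsf{Cov}_1(A,\epsilon)=\Theta(n^m\epsilon^{-d}(\log n)^\chi)$;
- $\mathsf{Vol}(A)=\Theta(n^m(\log n)^\chi)$;
- $L$ has $\Theta(n^m)$ basins of any sufficiently small constant depth.

For every fixed $\gamma>0$, a randomized algorithm (Algorithm 1) minimizes $L$ to additive error $\epsilon$ in expected time $\widetilde O(n^{\max\{1,m\}+\gamma}\epsilon^{-d-2})$.

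For comparison, one can fix the largest logit and round all gaps below $\log(n/\epsilon)$ to multiples of $\epsilon$. This gives a norm-free cover of size $\widetilde O(n^{d+1}\epsilon^{-d})$. Theorem 1.5 more than halves that exponent and identifies the logarithms exactly. For $d=3$, a list of $O(n\epsilon^{-3}\log(1/\epsilon))$ starts suffices, although queries can rank the keys in $\Theta(n^4)$ ways.

We do not optimize the constants in $d$. We also do not claim that the running time, or the dependence of the basin count on the depth, is optimal.

**Roadmap.** Section 2 reviews earlier work, Section 3 outlines the proofs, and Section 4 collects notation and cited tools. Sections 5 and 6 prove the upper bounds. Section 7 constructs matching examples. Section 8 analyzes the steps of the algorithm, and Section 9 assembles the theorem.

## 2 Related Work

### 2.1 Attention Theory

**Capacity.** The covering bounds for attention in [EGKZ22] depend on the norms of the weights. Norm-free counts are known for the rankings that a softmax layer can produce [Cov67, GBL22], and for patterns of relative attention weights [Rel27]. We know of no earlier tight norm-free bound on the covering numbers of Definition 1.2.

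**Computation.** Huang and Chen [HC26] use cuttings to evaluate attention at any temperature in fixed dimension. Their queries are given, whereas we optimize over the query. Sampling from a softmax by random perturbation and inner product search, which we use in Section 8, goes back to [ME16].

### 2.2 Geometry

**Toric Models.** For integer $A$, Helmer and Sturmfels [HS18] count the complex critical points of the distance to a toric variety. That count grows with the entries of $A$. The closest norm-free result we know is due to Bürgisser, Ergür and Tonelli-Cueto [BET19]. Their bound on zeros of random fewnomials says that the image of $\sqrt f$ has volume $O(n^d)$. Coordinatewise squaring is Lipschitz on the unit sphere, so this gives $\mathsf{Vol}(A)=O(n^d)$. For $d=1$, [JPSZ20] gives $O(\sqrt n)$ in the same way. See [Bür23, ETT23] for extensions. We borrow from this line of work the use of Cauchy–Binet to split a volume into coordinate projections.

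**Random Diagrams.** We use Seidel's proof [Sei95] of the asymptotic form of the Upper Bound Theorem [McM70]. A logarithm in odd dimensions also occurs in the overlay bound of Kaplan, Ramos and Sharir [KRS11]. Har-Peled and Raichel [HR15] analyze randomly weighted Voronoi diagrams by sorting the weights and studying prefixes, and Lemma 5.1 uses the same idea.

**Metric Entropy.** The Vitushkin–Ivanov inequality bounds covering numbers by counting components of affine sections (see [YC04]). Its constants depend on the ambient dimension, which here is $n$. Lemma 6.2 is an analogue for coordinate sections with no such dependence.

## 3 Technique Overview

**From Covers to Projections.** Start at an output and move a distance $t$ in $\ell_1$. The intervals swept by the coordinates have total length at least $t$. Freeze one coordinate at a swept value and repeat. After $j$ rounds we have swept $j$-dimensional measure $t^j$. The process stops only when a whole component of a fiber lies near the start. By convexity, each fiber has at most two components. It therefore suffices to bound the total volume of the coordinate projections of $f(\mathbb R^d)$.

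**From Projections to Faces.** Give coordinate $i$ an independent exponential threshold $E_i$. In logit space, the conditions $f_i\le E_i$ come from a polyhedron in dimension $d+1$. Since $\sum_if_i=1$, the volume of a projection is at most $e$ times the probability that its coordinates are simultaneously tight on this polyhedron.

**Counting Faces.** For odd $d$, such a polyhedron can have order $n^{m+1}$ faces. Random thresholds reduce this to $n^m\log n$. In $\ell_2$, only $O(\epsilon^{-2})$ coordinates matter at a time, and a shallow cutting then replaces $\log n$ by $\log(1/\epsilon)$.

**Examples and Algorithm.** Keys spaced geometrically along a hyperbola give order $n$ separated patches in two dimensions. Keys spaced geometrically along a line give the harmonic sum. For the algorithm, we show that every output is close to a vertex of the random polyhedron with probability $\Omega(\epsilon^d)$.

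## 4 Preliminary

Section 4.1 fixes notation, and Section 4.2 states the results that we cite.

### 4.1 Notations

Throughout, $d=2m+\chi$ with $\chi\in\{0,1\}$. Hidden constants depend only on $d$, and on $\gamma$ where it appears. The rows of $A$ are $a_1,\dots,a_n$, and repetitions are allowed. For a tuple $U$ of distinct indices, $f_U$ lists the corresponding coordinates of $f$. We write $|\cdot|_j$ for $j$-dimensional Lebesgue measure. The variables $E_1,\dots,E_n$ are independent exponentials of mean one.

For $z=(x,s)\in\mathbb R^{d+1}$, put $\lambda_i(z):=\exp(\langle a_i,x\rangle+s)$. Then $f(x)=\lambda(x,-\log\alpha(x))$. For $h\in\mathbb R^n$, define
$$P(h):=\{(x,s):\langle a_i,x\rangle+s\le h_i\text{ for all }i\}.$$
A set of indices is *tight* if all its constraints hold with equality at a common point of $P(h)$. A set of indices is a *cut* if it equals $\{i:a_i\in H\}$ for an open halfspace $H$.

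### 4.2 Basic Geometric Facts

**Fact 4.1** (Shallow cuttings [Mat92]). For $1\le k\le n$, there are $O((n/k)^m)$ subsets of $[n]$, each of size $O(k)$, such that every cut of size at most $k$ lies in one of them.

This is the dual form of the shallow cutting lemma, applied to upper and to lower halfspaces. The subsets are the conflict lists of the cells. Cuts survive small perturbations, so general position is not needed.

The next two facts are used only for the running time.

**Fact 4.2** ([CS89, CMS93]). The convex hull of $n$ points in general position in $\mathbb R^{d+1}$ can be computed in expected time $O(n+n\sum_{j\le n}\phi_j/j^2)$. Here $\phi_j$ is the expected number of facets of the hull of a random $j$-subset.

**Fact 4.3** ([Cla88, MS93]). For fixed $\gamma>0$, any $N$ points of $\mathbb R^d$ can be preprocessed in expected time $O(N^{\max\{1,m\}+\gamma})$, so that their largest inner product with a query is found in polylogarithmic time.

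## 5 Coordinate Projections are Small

In Section 5.1, we count the tight sets of a random polyhedron. In Section 5.2, we convert this count into a volume bound.

### 5.1 Faces of a Random Polyhedron

**Lemma 5.1.** Suppose that

- $A\in\mathbb R^{n\times d}$ is arbitrary;
- $h_1,\dots,h_n$ are independent and have a common density.

Then the expected number of tight sets of $P(h)$ is $O(n^m(\log 2n)^\chi)$.

*Proof.* If the $a_i$ lie in a proper affine subspace, use coordinates in their affine span. The tight sets do not change, and the bound in a lower dimension is smaller. So assume that the $a_i$ affinely span $\mathbb R^d$. Then every nonempty face of $P(h)$ contains a vertex.

Almost surely, the vectors $(a_i,1)$ of each tight set are linearly independent, because a dependence would impose a linear equation on $h$. Thus $P(h)$ is simple, and the number of tight sets is at most $2^{d+1}$ times the number of vertices.

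Choose a linear functional that is nonconstant on every edge, bounded or not. At each vertex, some $\lceil(d+1)/2\rceil$ edges all ascend or all descend. They span a face on which the vertex is the unique minimum or the unique maximum. This face is determined by a tight set of size $\lfloor(d+1)/2\rfloor=m+\chi$. Hence
$$\#\text{vertices}\le2\cdot\#\{\text{tight sets of size }m+\chi\}.$$
This settles even $d$.

Let $d$ be odd. Sort the indices by increasing $h_i$, which gives a uniformly random order. Fix $m+1$ positions, the earliest being $r$. Let $U$ be the set of indices in these positions. Let $V$ consist of $U$ and the first $r-1$ indices. If $U$ is tight at $(x,s)$, then for $j\in V\setminus U$ and $i\in U$,
$$\langle a_j,x\rangle+s\le h_j<h_i=\langle a_i,x\rangle+s.$$
So $U$ is a cut of the point set indexed by $V$.

Conditioned on $V$, the set $U$ is a uniform $(m+1)$-subset of its $r+m$ elements. By Fact 4.1 with $k=m+1$, only $O(r^m)$ such subsets are cuts. Thus $U$ is tight with probability $O(1/r)$. Summing over the positions gives
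$$\sum_{r=1}^n\binom{n-r}{m}\cdot O(1/r)=O(n^m\log 2n).\qquad\square$$

### 5.2 Volume of the Projections

**Definition 5.2.** For $\eta\in[0,1]$ and $j\ge1$, let
$$V_j(\eta):=\sum_U\big|f_U(\mathbb R^d)\cap[\eta,1]^j\big|_j,$$
where $U$ ranges over ordered $j$-tuples of distinct indices. Let $V_0(\eta):=1$.

**Lemma 5.3.** Suppose that

- $0\le j\le d$ and $\eta\in[0,1]$;
- $k=\min\{n,\lceil1/\eta\rceil\}$, with $k=n$ when $\eta=0$.

Then $V_j(\eta)=O(n^m(\log 2k)^\chi)$.

*Proof.* Let $j\ge1$. Call $U$ *active* if some $x$ satisfies $f_i(x)=E_i\ge\eta$ for $i\in U$ and $f_i(x)\le E_i$ for $i\notin U$.

Take $\theta=f_U(x)\in[\eta,1]^j$. The density of $E_U$ at $\theta$ is $\exp(-\sum_{i\in U}f_i(x))$. The remaining inequalities hold at this $x$ with probability $\exp(-\sum_{i\notin U}f_i(x))$. The product is $e^{-1}$. Integrating over $\theta$ gives
$$\Pr[U\text{ is active}]\ge e^{-1}\big|f_U(\mathbb R^d)\cap[\eta,1]^j\big|_j.$$

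Suppose $U$ is active with witness $x$. Then $U$ lies in $\{i:f_i(x)\ge\eta\}$, which is a cut of size at most $k$. So $U$ lies in one of the subsets $S$ of Fact 4.1, and these do not depend on $E$. The point $(x,-\log\alpha(x))$ shows that $U$ is tight for the polyhedron with rows in $S$ and heights $\log E_i$. Therefore
$$V_j(\eta)\le e\cdot j!\cdot\mathbb E[\#\text{active sets}]\le O((n/k)^m)\cdot O(k^m(\log 2k)^\chi),$$
where the second step applies Lemma 5.1 to each $S$. $\square$

## 6 Small Projections Give Small Covers

Section 6.1 describes the fibers of a projection. Section 6.2 proves the packing inequality.

### 6.1 Fibers Have at Most Two Components

**Lemma 6.1.** For every $U$ and $\theta$, the fiber $\{x:f_U(x)=\theta\}$ has at most two path components.

*Proof.* Assume the fiber is nonempty. The set $Z:=\{z:\lambda_U(z)=\theta\}$ is an affine subspace, and $\Lambda:=\sum_i\lambda_i$ is convex. The map $x\mapsto(x,-\log\alpha(x))$ is a homeomorphism from the fiber onto $\{z\in Z:\Lambda(z)=1\}$.

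If $\Lambda\ge1$ on $Z$, this level set equals $\{z\in Z:\Lambda\le1\}$ and is convex. Otherwise, project radially from a point of $Z$ with $\Lambda<1$. This identifies the level set with the unit sphere minus the recession cone of $\{z\in Z:\Lambda\le1\}$.

The complement of a closed convex cone in the sphere is a union of open hemispheres. Two open hemispheres meet unless they are opposite. So the union has at most two path components. $\square$

### 6.2 A Packing Inequality

For $\eta\in[0,1]$, define a continuous pseudometric on $\mathbb R^d$ by
$$\rho(x,x'):=\sum_{i=1}^n\big|\max\{f_i(x),\eta\}-\max\{f_i(x'),\eta\}\big|.$$
When $\eta=0$, this is $\|f(x)-f(x')\|_1$. The vector $\min\{f(x),\eta\}-\min\{f(x'),\eta\}$ has $\ell_\infty$ norm at most $\eta$ and $\ell_1$ norm at most $2$. Hence
$$\|f(x)-f(x')\|_2\le\rho(x,x')+\sqrt{2\eta}.\tag{1}$$
Let $\mathcal N(x,r)$ be the connected component of $x$ in the open set $\{x':\rho(x,x')<r\}$.

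**Lemma 6.2.** Suppose that

- $t>0$ and $X\subset\mathbb R^d$;
- the sets $\mathcal N(x,(d+1)t)$, for $x\in X$, are pairwise disjoint.

Then $|X|\le2\sum_{j=0}^dt^{-j}V_j(\eta)$.

*Proof.* Fix $x\in X$. Put $C_0:=\{x\}$ and $C_j:=\mathcal N(x,jt)$ for $1\le j\le d+1$. Define
$$W_j:=\{(U,\theta):U\text{ is a }j\text{-tuple of distinct indices},\ \theta\in f_U(C_j)\cap[\eta,1]^j\}.$$
These sets are $\sigma$-compact. Let $\mu_j$ be the measure of $W_j$, using counting measure on $U$ and Lebesgue measure on $\theta$. We have $\mu_0=1$. We also have $\mu_{d+1}=0$, since a smooth image of $\mathbb R^d$ in $\mathbb R^{d+1}$ is null.

**Terminal pairs have large measure.** For $j\le d$, call $(U,\theta)\in W_j$ *terminal* if its set of extensions
$$\{(i,u):((U,i),(\theta,u))\in W_{j+1}\}$$
has measure less than $t$. By Fubini's theorem, the terminal pairs form a measurable set, and its measure $\tau_j(x)$ satisfies $\mu_{j+1}\ge t(\mu_j-\tau_j(x))$. Telescoping gives
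$$1=\sum_{j=0}^d\big(t^{-j}\mu_j-t^{-j-1}\mu_{j+1}\big)\le\sum_{j=0}^dt^{-j}\tau_j(x).\tag{2}$$

**A terminal pair traps a component.** Let $(U,\theta)\in W_j$ be terminal. Choose $x'\in C_j$ with $f_U(x')=\theta$. Let $F$ be the path component of $x'$ in this fiber.

Suppose that $F$ contains a point at distance at least $t$ from $x'$. Follow a path in $F$ from $x'$ until the first point $x''$ with $\rho(x',x'')=t$. Before $x''$, the path stays in $C_{j+1}$. On this part of the path, each $f_i$ takes every value strictly between $\max\{f_i(x'),\eta\}$ and $\max\{f_i(x''),\eta\}$. These intervals are empty for $i\in U$, and their lengths sum to $t$. This contradicts terminality.

Hence every point of $F$ is at distance less than $t$ from $x'$. Since $F$ is connected, $F\subset C_{j+1}\subset\mathcal N(x,(d+1)t)$.

**Summation.** By disjointness and Lemma 6.1, each pair is terminal for at most two points of $X$. So $\sum_{x\in X}\tau_j(x)\le2V_j(\eta)$. Now sum (2) over $X$. $\square$

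## 7 The Bounds are Tight

Section 7.1 builds a family of patches inside one softmax model. Section 7.2 derives all the lower bounds from it. We assume throughout that $n$ is large and $\epsilon$ is small in terms of $d$.

### 7.1 Construction

Let $N:=\lfloor n/(m+1)\rfloor$ and $Y:=[1/3,2/3]^d$. Divide the coordinates of $\mathbb R^n$ into $m$ *blocks* of size $N$ and some *anchors*. There is one anchor if $d$ is even, and there are $N$ anchors if $d$ is odd. Append any leftover coordinates to the first block. There are none when $m=0$.

**Definition 7.1** (Patches). Let $p\in[N-1]^m$. Let $k=1$ if $d$ is even, and $k\in[N-1]$ if $d$ is odd. For $y\in Y$, let $g_{p,k}(y)$ be the probability vector proportional to these weights:

- $y_{2j}$ and $y_{2j-1}$ at positions $p_j$ and $p_j+1$ of block $j$, for each $j\in[m]$;
- $1/k$ at each of the first $k$ anchors;
- $y_d/k$ at anchor $k+1$, if $d$ is odd;
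- zero elsewhere.

**Lemma 7.2.** For every $\xi>0$, there are a matrix $A\in\mathbb R^{n\times d}$ and smooth embeddings $\varphi_{p,k}:Y\to\mathbb R^d$ such that every $f\circ\varphi_{p,k}$ is within $\xi$ of $g_{p,k}$ in $C^1(Y)$.

*Proof.* We use two large parameters $M$ and $H$, and define $x=\varphi_{p,k}(y)$.

If $d$ is even, let the anchor row be $0$ and put $\sigma:=1$. If $d$ is odd, let anchor $q$ have row $(\Gamma+M^q)e_d$, where $\Gamma:=3M^N\ln n$, and put
$$x_d:=M^{-k-1}\ln y_d,\qquad\sigma:=k\exp(\Gamma x_d).$$
Our choice of $\Gamma$ gives $0<\sigma\le1$. The weight $\exp(\langle a,x\rangle)$ of anchor $q$ is then $(\sigma/k)\,y_d^{M^{q-k-1}}$.

In both cases, position $q$ of block $j$ has row $H^qe_{2j-1}+H^{-q}e_{2j}$. Put
$$x_{2j-1}:=H^{-p_j-1}\ln(\sigma y_{2j-1}),\qquad x_{2j}:=H^{p_j}\ln(\sigma y_{2j}).$$
The weight of this row is
$$(\sigma y_{2j-1})^{H^{q-p_j-1}}\,(\sigma y_{2j})^{H^{p_j-q}}.$$
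For fixed $M$, both bases stay in a compact subset of $(0,1)$. As $H\to\infty$, the weight therefore tends in $C^1$ to $\sigma y_{2j}$ if $q=p_j$, to $\sigma y_{2j-1}$ if $q=p_j+1$, and to zero otherwise.

After this limit, the common factor $\sigma$ cancels on normalizing. For odd $d$, now let $M\to\infty$. The factor $y_d^{M^{q-k-1}}$ tends in $C^1$ to $1$ for $q\le k$, to $y_d$ for $q=k+1$, and to $0$ for larger $q$.

There are finitely many patches, so one choice of $M$ and then $H$ serves them all. Each $\varphi_{p,k}$ is an embedding, because its defining equations can be solved smoothly for $y$. $\square$

### 7.2 Lower Bounds

**Lemma 7.3.** Each of the following holds for a suitable $A$.

- Part 1. $\mathsf{Cov}_2(A,\epsilon)=\Omega(n^m\epsilon^{-d}(\log\min\{n,1/\epsilon\})^\chi)$.
- Part 2. $\mathsf{Cov}_1(A,\epsilon)=\Omega(n^m\epsilon^{-d}(\log n)^\chi)$.
- Part 3. $\mathsf{Vol}(A)=\Omega(n^m(\log n)^\chi)$.
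- Part 4. For some probability vector $b$, there are $\Omega(n^m)$ basins of depth $\epsilon$ whose minimum values exceed $\inf L$ by $\Omega(1)$.

*Proof.* Let $\hat y$ list the $d$ variable weights of a patch. Thus $\hat y$ is $y$ with its last entry divided by $k$. We use three observations.

(a) The fixed weights sum to one. So the $d$ corresponding coordinates of $g_{p,k}(y)$ form the vector $u=\hat y/(1+\|\hat y\|_1)$, and $\hat y=u/(1-\|u\|_1)$. Both maps have derivatives of size $O(1)$.

(b) Patches with different $p$ are at distance $\Omega(1)$. Indeed, some block coordinate is zero on one and $\Omega(1)$ on the other.

(c) Patches with $k<k'$ are at distance $\Omega(1/k')$, as anchor $k'+1$ shows.

In each part we take $\xi$ sufficiently small in Lemma 7.2. Put $t:=C\epsilon$ for a large constant $C$.

**Proof of Part 1.** In every patch with $k\le1/t$, take a grid of spacing $t$ in the coordinates $\hat y$. It has $\Omega(t^{-d}/k)$ points. By (a), (b) and (c), all the resulting outputs are at pairwise distance $\Omega(t)$, which exceeds $2\epsilon$. Summing over $p$ and $k$ gives the claim.

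**Proof of Part 2.** Since $\mathsf{Cov}_1\ge\mathsf{Cov}_2$, Part 1 suffices unless $d$ is odd and $n>\epsilon^{-3}$. In that case, fix $y_d=1/2$ and use a grid of spacing $t$ in the other $2m$ coordinates. Let $k$ run through the sequence
$$k_1:=\lceil2/t\rceil,\qquad k_{l+1}:=\lceil(1+t)k_l\rceil.$$
It has $\Omega(t^{-1}\log n)$ terms below $N$. For two terms $k<k'$, the anchors after position $k+1$ have total mass zero in patch $k$. In patch $k'$ their mass is $\Omega((k'-k-1)/k')=\Omega(t)$. Together with (a) and (b), this gives $\Omega(n^mt^{-d}\log n)$ outputs at pairwise $\ell_1$ distance more than $2\epsilon$.

**Proof of Part 3.** By (b) and (c), the sets $\varphi_{p,k}(Y)$ are disjoint. By (a), the map $y\mapsto u$ has Jacobian determinant $\Omega(1/k)$. Projection does not increase volume, so patch $(p,k)$ contributes $\Omega(1/k)$. Sum over $p$ and $k$.

**Proof of Part 4.** Let $v$ be the indicator vector of the first anchor. Put $\beta:=1/(d+2)$ and $b:=\beta v+(1-\beta)\mathbf 1_n/n$. Since $f$ sums to one, $L$ equals $0.5\|f-\beta v\|_2^2$ plus a constant.

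The patch $(p,1)$ lies in a face of the simplex with $d+1$ vertices. The unique point of this face nearest to $\beta v$ is $(2\beta,\beta,\dots,\beta)$, which corresponds to $y=(1/2,\dots,1/2)$. So the loss on $g_{p,1}(\partial Y)$ exceeds the loss at this point by at least some $c>0$ depending only on $d$.

Let $x_p$ minimize $L$ on $\varphi_{p,1}(Y)$. On the boundary of this set, $L\ge L(x_p)+c/2$. For $\epsilon\le c/2$, the set therefore contains a basin of depth $\epsilon$. This gives $(N-1)^m$ distinct basins. Finally, $f(0)$ is uniform, so
$$L(x_p)-L(0)\ge0.5\big((d+1)\beta^2-\beta^2-1/n\big)-O(\xi)=\Omega(1).\qquad\square$$

## 8 Random Vertex Method

Section 8.1 shows that vertices of $P(\log E)$ are good starting points. Section 8.2 bounds the cost of finding and evaluating them.

Here we assume that the rows of $A$ affinely span $\mathbb R^d$. To arrange this, repeatedly delete a column that lies in the span of $\mathbf 1_n$ and the other columns. The set of outputs does not change. If no column remains, $L$ is constant.

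### 8.1 A Vertex is Often Nearby

**Lemma 8.1.** Suppose that

- $Z$ is an affine space of dimension $D$, $z_0\in Z$, and $t>0$;
- $\lambda_i$, for $i$ in a finite set, are exponentials of affine functions on $Z$ whose linear parts have rank $D$;
- $\beta_i\ge\lambda_i(z_0)$ for all $i$, and $\sum_i(\beta_i-\lambda_i(z_0))\le t$.

Then, with probability at least $(1-e^{-t})^D$, the polyhedron $\{z\in Z:\lambda_i(z)\le\beta_i+E_i\text{ for all }i\}$ has a vertex $z$ with
$$\|\lambda(z)-\lambda(z_0)\|_1\le2(3^D-1)t.$$

*Proof.* We use induction on $D$. The case $D=0$ is immediate.

Take a line through $z_0$. Along it, $\sum_i\lambda_i$ is strictly convex, so it increases without bound in one of the two directions. Move in that direction to the point $z_1$ with $\sum_i(\lambda_i(z_1)-\lambda_i(z_0))_+=2t$. Each $\lambda_i$ is monotone on this segment. At each point of the segment, the total decrease of the coordinates is at most their total increase, which is at most $2t$.

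The probability that no constraint becomes tight on the segment is
$$\exp\Big(-\sum_i(\lambda_i(z_1)-\beta_i)_+\Big)\le e^{-t}.$$
Otherwise, let $p$ be the first constraint to become tight, at the point $z'$. Almost surely $p$ is unique and $\lambda_p$ is nonconstant.

Condition on $(p,z')$. By memorylessness, the other thresholds are independent, and each is $\beta_i':=\max\{\beta_i,\lambda_i(z')\}$ plus a fresh exponential. Moreover, $\sum_{i\ne p}(\beta_i'-\lambda_i(z'))\le t+2t$.

Apply the induction hypothesis in the hyperplane $\{\lambda_p=\lambda_p(z')\}$, starting from $z'$ with parameter $3t$. It succeeds with probability at least $(1-e^{-t})^{D-1}$. The total distance is at most $4t+2(3^{D-1}-1)\cdot3t=2(3^D-1)t$. $\square$

**Lemma 8.2.** Let $x_0\in\mathbb R^d$ and $\epsilon\in(0,1)$. With probability $\Omega(\epsilon^d)$, the polyhedron $P(\log E)$ has a vertex $(x,s)$ with $\|f(x)-f(x_0)\|_1\le\epsilon$.

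*Proof.* The variable $\tau:=\min_iE_i/f_i(x_0)$ is exponential of mean one, so $\tau\ge1$ with probability $e^{-1}$. Condition on such a value of $\tau$ and on the minimizing index $p$. Every other $E_i$ is then $\tau f_i(x_0)$ plus a fresh exponential.

Let $z_0:=(x_0,\log(\tau/\alpha(x_0)))$, so that $\lambda(z_0)=\tau f(x_0)$. Apply Lemma 8.1 in the hyperplane $\{\lambda_p=E_p\}$, with $D=d$ and $t=\epsilon/(4\cdot3^d)$. With probability $\Omega(\epsilon^d)$, there is a vertex $z=(x,s)$ with $\|\lambda(z)-\tau f(x_0)\|_1\le\epsilon/2$. Normalizing both vectors multiplies their distance by at most $2/\tau\le2$. $\square$

### 8.2 Cost

We count operations on a real RAM that can draw the variables $\log E_i$.

**Lemma 8.3.** For fixed $\gamma>0$, we have the following.

- Part 1. The vertices of $P(\log E)$ can be listed in expected time $O(n^{\max\{1,m\}}\log^2n)$.
- Part 2. For each fixed $x$, the index $I_E(x):=\arg\max_i(\langle a_i,x\rangle-\log E_i)$ has law $f(x)$. After preprocessing in expected time $O(n^{\max\{1,m\}+\gamma})$, it can be found in expected polylogarithmic time.

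*Proof.* **Proof of Part 1.** The vertices correspond to the lower facets of the hull of the points $(a_i,\log E_i)$. Perturb the $a_i$ symbolically into general position, independently of $E$. The original lower facets are almost surely simplices with all other points strictly above them, so they survive.

Apply Lemma 5.1 to the heights and to their negatives. This gives $\phi_j=O(j^m\log 2j)$ for each real perturbation, and hence for the symbolic one by Fatou's lemma. Now use Fact 4.2, and keep the lower facets whose unperturbed rows are affinely independent.

**Proof of Part 2.** The index $I_E(x)$ minimizes $E_i/f_i(x)$. These are independent exponentials with rates $f_i(x)$, which gives the law.

Sort the indices by increasing $E_i$. The winner must be a *record*, meaning that $\langle a_i,x\rangle$ strictly exceeds all earlier values. The order is uniformly random, so the expected number of records is at most $1+\ln n$.

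Build a balanced tree over this order, with the structure of Fact 4.3 at every node. Using $O(\log n)$ queries, we can find the earliest maximizer of $\langle a_i,x\rangle$ in any prefix. This is the last record of that prefix. Repeating on the indices before it lists all the records. $\square$

## 9 Main Result

**Algorithm 1.** $\textsf{RandomVertexRegression}(A,b,\epsilon,\delta)$, with a large constant $C$ depending on $d$.

1. Set $T\gets\lceil C\epsilon^{-d}\log(1/\delta)\rceil$ and $S\gets\lceil C\epsilon^{-2}\log(nT/\delta)\rceil$.
2. Draw $T$ independent copies of $E$. Let $X$ contain the $x$-part of every vertex of the resulting polyhedra $P(\log E)$.
3. Build $2S$ fresh samplers $I_1,I_1',\dots,I_S,I_S'$ using Part 2 of Lemma 8.3.
4. For each $x\in X$, set $\widehat L(x)\gets\frac1S\sum_{l=1}^S\big(0.5\cdot\mathbf 1[I_l(x)=I_l'(x)]-b_{I_l(x)}\big)$.
5. Return a point $\widetilde x\in X$ that minimizes $\widehat L$.

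**Theorem 9.1.** Fix $d=2m+\chi\ge1$ with $\chi\in\{0,1\}$. There are $n_0$ and $\epsilon_0>0$, depending only on $d$, such that the following hold for $n\ge n_0$ and $0<\epsilon\le\epsilon_0$. Here $A$ ranges over all of $\mathbb R^{n\times d}$, and $b$ is as in Definition 1.1.

- Part 1. $\max_A\mathsf{Cov}_2(A,\epsilon)=\Theta(n^m\epsilon^{-d}(\log\min\{n,1/\epsilon\})^\chi)$.
- Part 2. $\max_A\mathsf{Cov}_1(A,\epsilon)=\Theta(n^m\epsilon^{-d}(\log n)^\chi)$.
- Part 3. $\sup_A\mathsf{Vol}(A)=\Theta(n^m(\log n)^\chi)$.
- Part 4. Every instance has $O(n^m\epsilon^{-d}(\log\min\{n,1/\epsilon\})^\chi)$ basins of depth $\epsilon$. Some instance has $\Omega(n^m)$ such basins, each suboptimal by $\Omega(1)$.
- Part 5. For $\delta\in(0,0.1)$, Algorithm 1 returns $\widetilde x$ with $L(\widetilde x)\le\inf L+\epsilon$ with probability at least $1-\delta$. For fixed $\gamma>0$, its expected time is $O(n^{\max\{1,m\}+\gamma}\epsilon^{-d-2}\log^2(1/(\epsilon\delta)))$.

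*Proof.* Lemma 7.3 gives all the lower bounds.

**Proof of the Covering Bounds.** Put $t:=\epsilon/(4(d+1))$. Let $X$ be a maximal set with pairwise $\rho$-distances at least $\epsilon/2$. The sets $\mathcal N(x,(d+1)t)$ are disjoint, so Lemmas 6.2 and 5.3 give
$$|X|=O(\epsilon^{-d}n^m(\log 2k)^\chi).$$
By maximality, every point is within $\rho$-distance $\epsilon/2$ of $X$. Taking $\eta=0$ proves Part 2. Taking $\eta=\epsilon^2/8$ and using (1) proves Part 1.

**Proof of the Volume Bound.** Let $J_U$ denote the rows of $J$ indexed by a $d$-set $U$. Then
$$\mathsf{Vol}(A)\le\sum_{|U|=d}\int|\det J_U(x)|\,\mathrm dx\le2\sum_{|U|=d}|f_U(\mathbb R^d)|_d\le2V_d(0).$$
The first step is Cauchy–Binet. The second step is the area formula: a point with $\det J_U\ne0$ is isolated in its fiber, so Lemma 6.1 allows at most two per fiber. Lemma 5.3 finishes Part 3.

**Proof of the Basin Bound.** Distinct basins of depth $\epsilon$ are disjoint. Indeed, if two meet, the one with the lower minimum lies inside the other. This forces their minima to be equal, and then the basins coincide.

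Since $\|f(x)-b\|_2\le2$, we have
$$|L(x)-L(x')|\le2\|f(x)-f(x')\|_2.\tag{3}$$
Take $\eta=\epsilon^2/32$. By (1) and (3), a basin with minimizer $x$ contains $\mathcal N(x,\epsilon/4)$. Apply Lemmas 6.2 and 5.3 to a set containing one minimizer from each basin.

**Proof of Correctness.** Fix $x_0$ with $L(x_0)\le\inf L+\epsilon/4$. Apply Lemma 8.2 with accuracy $\epsilon/8$ to each of the $T$ draws. By (3), with probability at least $1-\delta/2$, some $x\in X$ has $L(x)\le\inf L+\epsilon/2$.

Now condition on $X$. Each $\widehat L(x)$ is an average of $S$ independent variables in $[-1,0.5]$ with mean $L(x)-0.5\|b\|_2^2$. Also $|X|\le Tn^{d+1}$. By Hoeffding's inequality and a union bound, all the averages are within $\epsilon/4$ of their means with probability at least $1-\delta/2$. When both events hold, $L(\widetilde x)\le\inf L+\epsilon$.

**Proof of the Running Time.** Lemma 5.1 gives $\mathbb E|X|=O(Tn^m\log n)$. The algorithm builds $T$ polyhedra and $2S$ samplers. It makes $2S|X|$ queries, at points independent of the samplers. Lemma 8.3 gives the stated bound, with the powers of $\log n$ absorbed into $n^\gamma$. $\square$
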